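\documentclass[11pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{a4wide}
\usepackage{mathpazo}
\usepackage{amssymb, amsmath}
\usepackage{enumitem}
\usepackage{hyperref}

\newcommand{\thr}{\mathrm{thr}}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\begin{document}

\title[A counting proof for the threshold rule]{A Counting Proof of the Sharp Additive Bound\\
for the Threshold Rule in Repeated Rent-or-Buy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In repeated rent-or-buy, a history grows by nonnegative increments that do not depend on the
schedule, each call pays its size as rent, and a reset empties it at a fixed price $K$.
Schiavo proved that when the increments form $P$ constant runs, the $2$-competitive threshold
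rule exceeds the optimum by at most $(2P-1)K$, and that this coefficient is best possible.
We give a short, self-contained proof that uses no potentials. The rule loses at most $K$ on
each of its cycles that crosses a change of rate, and at most $K$ in total on the cycles inside
any one run. Sharpness follows by counting resets. As a by-product, if $P_-$ of the changes
are decreases, the bound improves to $(P+P_-)K$, which is sharp for every order of increases
and decreases.
\end{abstract}

\keywords{Online algorithms, rent-or-buy, dynamic TCP acknowledgment, additive guarantees}

\maketitle

\section{Introduction}\label{sec:intro}

Over the calls $t=1,\dots,T$ of a session, a history grows by increments
$a_1,\dots,a_{T-1}\ge0$. Each call is charged the current size of the history as \emph{rent}.
It may also buy a \emph{reset}, which empties the history, at a fixed price $K>0$. The
increments do not depend on these decisions, and an online rule learns them, and the end of
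the session, only as they arrive. The problem is a discrete relative of dynamic TCP
acknowledgment \cite{dgs}. Schiavo \cite{schiavo} uses it to model when an LLM agent should
summarize its context.

\subsection*{What is known.}
The \emph{threshold rule} resets as soon as the rent paid since its previous reset, the current
call included, reaches $K$. Its competitive ratio is $2$, which is optimal among deterministic
rules \cite{dgs,schiavo}. Schiavo determined its worst additive loss in terms of the number $P$
of \emph{runs}, the maximal stretches on which the increments are constant.

The only proof we know is the original one. For the upper bound, it builds two potentials for
each rate, one for the rule and one for the competing schedule. It proves inequalities for
their change over a call, bounds their jump at a change of rate, and treats zero rates by a
limiting argument. For sharpness, it locates every reset exactly and computes the loss on
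three types of run.

\subsection*{Our result.}
We give a simpler proof of the whole theorem. Write $C_r(S)$ for the cost of a schedule $r$ on
a session $S$, $r^{\thr}$ for the schedule of the threshold rule, and $r^\star$ for a cheapest
schedule.

\begin{thm}[Main Theorem; Schiavo {\cite[Theorem~1]{schiavo}}]\label{thm:main}
Fix a price $K>0$ and an integer $P\ge1$.
\begin{enumerate}[nosep]
\item If the increments of $S$ are nonnegative and form $P$ runs, then
\[
 C_{r^{\thr}}(S)\le\min\bigl\{\,2\,C_{r^\star}(S),\ C_{r^\star}(S)+(2P-1)K\,\bigr\}.
\]
\item Given $\eta>0$, some session $S$ with exactly $P$ runs has
\[
 C_{r^{\thr}}(S)>C_{r^\star}(S)+(2P-1-\eta)K.
\]
\end{enumerate}
\end{thm}

\subsection*{The proof.}
The resets of the rule cut the session into \emph{cycles}. On each cycle, every schedule pays
at least the rule's rent, so the rule loses at most $K$ there. We apply this to the cycles
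that cross a change of rate, of which there are at most $P-1$. The cycles completed inside one
run form an interval, and each has the least possible cost per call. A competitor that ended
this interval with a reset could not do better on it, so the rule loses at most $K$ on the
whole interval. The total is $(P-1)K+PK$.

For sharpness we use only that a cycle ending in a reset costs at least $2K$. We make the rule
complete $2P-1$ cycles, while another schedule pays for $P-1$ resets and about $K$ in rent per
run.

\subsection*{Which changes cost twice?}
Theorem~\ref{thm:main} allows $2K$ for each change of rate, and \cite[Section~5]{schiavo} asks
for the sharp bound under repeated increases. One more lemma answers this. If $P_-$ of the
$P-1$ changes are decreases, the sharp bound is $(P+P_-)K$ (Theorem~\ref{thm:signs}). The proof
of Theorem~\ref{thm:main} does not use this refinement.

\subsection*{Related work.}
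The two facts in Proposition~\ref{prop:classical} are classical, and we prove them again. The
comparison on one cycle is the argument behind the factor $2$ of Dooly, Goldman and Scott
\cite{dgs}. The optimality of the rule's period at a constant rate is the discrete version of
Harris's economic order quantity \cite{harris}. Both arguments are given for this model in
\cite[Proposition~6]{schiavo}, where the first serves only for the ratio.

Paying one setup cost to cut the horizon, as in Lemma~\ref{lem:interval}, is also an old
device. Bitran, Magnanti and Yanasse \cite{bmy} bound the error of partitioning a lot-sizing
horizon by setup costs, and Harada, Kawase and Sumita \cite{hks} pay one acknowledgment to
switch between schedules. Our contribution to the upper bound is the grouping of cycles that
makes these elementary facts sufficient.

The mechanism of the sharp sessions is Schiavo's \cite[Section~4]{schiavo}: the runs become
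slower and slower, and the rule enters each with leftover history that the competitor has
cleared. We change the parameters and replace the exact computation by a count.
Section~\ref{sec:model} contains the definitions and the classical facts. The two parts of
Theorem~\ref{thm:main} are proved in Sections~\ref{sec:upper} and~\ref{sec:sharp}, and the
refinement in Section~\ref{sec:signs}.

\subsection*{Disclosure}
This paper was written by a large language model.

\section{Model and classical facts}\label{sec:model}

The model is that of \cite{schiavo}, with the price $K>0$ fixed.

\begin{defn}[Session, schedule and cost]
A \textbf{session} $S$ with $T\ge2$ calls is a sequence of increments $a_1,\dots,a_{T-1}\ge0$.
A \textbf{schedule} is a vector $r\in\{0,1\}^T$, and it \textbf{resets} at call $t$ if $r_t=1$.
Its \textbf{rents} are
\[
 h_1=0,\qquad h_{t+1}=(1-r_t)h_t+a_t\quad(1\le t<T).
\]
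Its \textbf{cost} on a set $X$ of calls is $C_r(X)=\sum_{t\in X}(h_t+Kr_t)$, and $C_r(S)$ is its
cost on all calls.
\end{defn}

\begin{defn}[Threshold rule]
The schedule $r^{\thr}$ resets at call $t$ exactly when $h_s+\dots+h_t\ge K$, where $s$ is the
call following its previous reset, or $s=1$ if it has not yet reset.
\end{defn}

A reset at call~$1$ changes no rent, so neither the rule nor an optimal schedule makes one,
and both pay nothing at that call. We therefore discard call~$1$. A call $t\ge2$ has
\textbf{rate} $\rho_t=a_{t-1}$, and a \textbf{run} is a maximal interval of calls of equal rate.

For an interval $I=\{s,\dots,u\}$ of calls, put
\[
 R(I)=\sum_{t=s}^{u}(\rho_s+\dots+\rho_t),\qquad R(\emptyset)=0.
\]
A schedule that resets at none of the calls $s,\dots,u-1$ pays rent at least $R(I)$ on $I$.
Equality holds if it brings no history into $I$. If $I$ consists of $n$ calls of rate
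$\alpha\ge0$, then $R(I)=g_\alpha(n)$, where we define
\[
 g_\alpha(n)=\frac{\alpha\,n(n+1)}{2},\qquad
 f_\alpha(n)=\frac{K+g_\alpha(n)}{n},\qquad
 f^*_\alpha=\inf_{n=1,2,\dots}f_\alpha(n).
\]

Cut the calls $2,\dots,T$ after each reset of the rule. The resulting nonempty intervals are
the \textbf{cycles}. A cycle is \textbf{complete} if the rule resets at its last call, so only
the final cycle can be incomplete. The rule pays $K+R(I)$ on a complete cycle $I$ and $R(I)$ on
an incomplete one. Let $I^-$ be $I$ without its last call. By the definition of the rule,
\begin{equation}\label{eq:cycle}
 R(I^-)<K\ \text{ for every cycle $I$},\qquad R(I)\ge K\ \text{ for every complete cycle $I$}.
\end{equation}

\begin{prop}\label{prop:classical}\leavevmode
\begin{enumerate}[nosep]
\item $C_r(I)\ge R(I)$ for every cycle $I$ and every schedule $r$.
\item If $\alpha\ge0$ and the integer $L\ge1$ satisfy $g_\alpha(L-1)\le K\le g_\alpha(L)$, then
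$K+g_\alpha(L)=Lf^*_\alpha$.
\end{enumerate}
\end{prop}

\begin{proof}
(1) If $r$ has no reset in $I$, its rent on $I$ is at least $R(I)$. If it has one, then
$h_t\ge\rho_t$ and \eqref{eq:cycle} give
\[
 C_r(I)\ge K+\sum_{t\in I}\rho_t>R(I^-)+\sum_{t\in I}\rho_t=R(I).
\]

(2) For every integer $n\ge1$,
\[
 f_\alpha(n)-f_\alpha(L)=\frac{n-L}{nL}\Bigl(\frac{\alpha nL}{2}-K\Bigr)\ge0,
\]
because $\alpha nL/2\ge g_\alpha(L)\ge K$ when $n>L$, and $\alpha nL/2\le g_\alpha(L-1)\le K$
when $n<L$.
\end{proof}

\section{The upper bound}\label{sec:upper}

We need one more lower bound on the cost of an arbitrary schedule.

\begin{lem}\label{lem:interval}
If $J$ is an interval of calls of rate $\alpha\ge0$, then $C_r(J)\ge|J|f^*_\alpha-K$ for every
schedule~$r$.
\end{lem}

\begin{proof}
We may assume that $J$ is nonempty. Make $r$ reset at the last call of $J$, which raises
$C_r(J)$ by at most $K$. Now cut $J$ after each reset. A piece with $n$ calls costs at least
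$K+g_\alpha(n)\ge nf^*_\alpha$, and the lengths of the pieces add up to $|J|$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main} point~(1)]
Call $C_{r^{\thr}}(X)-C_{r^\star}(X)$ the \emph{excess} on a set $X$ of calls. By
Proposition~\ref{prop:classical}(1), the excess is at most $0$ on an incomplete cycle and at
most $K$ on a complete cycle. A complete cycle $I$ also has $K\le R(I)\le C_{r^\star}(I)$.
Summing over the cycles gives $C_{r^{\thr}}(S)\le2\,C_{r^\star}(S)$.

For the additive bound, we sort the complete cycles into two kinds.

\smallskip
\emph{Cycles that meet more than one run.} Each contains the two calls on either side of a
change of rate. The cycles are disjoint, so there are at most $P-1$ of this kind, and their
total excess is at most $(P-1)K$.

\smallskip
\emph{Cycles inside a run.} Fix a run, of rate $\alpha$. The complete cycles contained in it
are consecutive, so their union is an interval $J$, possibly empty. If such a cycle has $L$
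calls, then $g_\alpha(L-1)<K\le g_\alpha(L)$ by \eqref{eq:cycle}, and the rule pays
$K+g_\alpha(L)=Lf^*_\alpha$ on it by Proposition~\ref{prop:classical}(2). So the rule pays
$|J|f^*_\alpha$ on $J$, and by Lemma~\ref{lem:interval} the excess on $J$ is at most $K$.

\smallskip
There are $P$ runs, so the total excess is at most $(P-1)K+PK=(2P-1)K$.
\end{proof}

\section{Sharpness}\label{sec:sharp}

To attain the count above, we place one complete cycle inside each run and one across each
change.

\begin{proof}[Proof of Theorem~\ref{thm:main} point~(2)]
Scaling the price and the increments together scales all costs and preserves the rule's
decisions, so let $K=1$. Fix an integer $M\ge2$ and put
\[
 L_i=M^{2i},\qquad \alpha_i=\frac{2}{L_i^2}\qquad(1\le i\le P).
\]
Then $g_{\alpha_i}(n)=n(n+1)/L_i^2$ is at least $1$ exactly when $n\ge L_i$. The rule is online,
so we can build the session call by call while watching it. Run $i$ has rate $\alpha_i$ and
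consists of, in order:
\begin{itemize}[nosep]
\item a \emph{head}, present only for $i>1$, which lasts up to and including the rule's next
reset;
\item a \emph{body} of $L_i$ calls, which is therefore a complete cycle;
\item a \emph{tail} of $L_i/M$ calls, too few for the rule to reset again.
\end{itemize}

\smallskip
For $i>1$, the tail of run $i-1$ leaves the rule with a history of size
$\alpha_{i-1}L_{i-1}/M=2M/L_i$. The rule pays at least this much at every call of the next
head, so that head ends within $L_i/M$ calls. Hence, for every $i$, the length $n_i$ of run $i$
satisfies
\begin{equation}\label{eq:length}
 n_i\le\Bigl(1+\frac2M\Bigr)L_i,\qquad
 g_{\alpha_i}(n_i)\le\Bigl(\frac{n_i+1}{L_i}\Bigr)^2\le\Bigl(1+\frac3M\Bigr)^2 .
\end{equation}

The rates are distinct, so the session has exactly $P$ runs. The rule completes $2P-1$ cycles,
one at the end of each head and of each body, and each costs at least $2$ by \eqref{eq:cycle}.
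The schedule that resets only at the last calls of runs $1,\dots,P-1$ pays
$P-1+\sum_ig_{\alpha_i}(n_i)$. Therefore
\[
 C_{r^{\thr}}(S)-C_{r^\star}(S)\ \ge\ 2(2P-1)-(P-1)-P\Bigl(1+\frac3M\Bigr)^2
 \ >\ 2P-1-\frac{11P}{M},
\]
and it suffices to take $M\ge11P/\eta$.
\end{proof}

\begin{rem}[Length of the sessions]
These sessions have at most $3M^{2P}$ calls, which is $\exp(O(P\log P))$ for fixed $\eta$ as $P$
grows. The earlier examples have doubly exponential length in $P$
\cite[Remark~12]{schiavo}.
\end{rem}

\section{Which changes cost twice?}\label{sec:signs}

Theorem~\ref{thm:main} is now proved. To refine it, we show that a cycle crossing only
increases needs no charge of its own. The next lemma extends \cite[Lemma~17]{schiavo}, which
treats a single increase by a direct computation.

\begin{lem}\label{lem:rise}
If the rates along a complete cycle $I$ are nondecreasing, then
$K+R(I)\le\sum_{t\in I}f^*_{\rho_t}$.
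\end{lem}

\begin{proof}
For $k,\alpha\ge0$ let
\[
 \varphi(k,\alpha)=\inf_{n=1,2,\dots}\Bigl(\frac kn+\frac{\alpha(n+1)}2\Bigr),
\]
which is $f^*_\alpha$ with the price $k$ in place of $K$. This function is nondecreasing in $k$.
As an infimum of linear forms in $(k,\alpha)$, it is also superadditive.

Let $I=\{s,\dots,u\}$. Put $\delta_s=\rho_s$ and $\delta_j=\rho_j-\rho_{j-1}\ge0$ for $s<j\le u$.
The rates on $I$ are then a sum of layers, where layer $j$ has the constant rate $\delta_j$ on
the last $m_j=u-j+1$ calls. Since $R$ is linear in the rates, \eqref{eq:cycle} reads
\[
 \sum_{j\in I}g_{\delta_j}(m_j-1)=R(I^-)<K\le R(I)=\sum_{j\in I}g_{\delta_j}(m_j).
\]
So we can write $K=\sum_{j\in I}K_j$ with $g_{\delta_j}(m_j-1)\le K_j\le g_{\delta_j}(m_j)$.
The proof of Proposition~\ref{prop:classical}(2) is valid for every nonnegative price, and
gives $K_j+g_{\delta_j}(m_j)=m_j\varphi(K_j,\delta_j)$. Thus
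\[
 K+R(I)=\sum_{j\in I}m_j\varphi(K_j,\delta_j)
 =\sum_{t\in I}\sum_{j=s}^{t}\varphi(K_j,\delta_j)
 \le\sum_{t\in I}\varphi(K_s+\dots+K_t,\rho_t)
 \le\sum_{t\in I}f^*_{\rho_t}.\qedhere
\]
\end{proof}

\begin{thm}[Increases and decreases]\label{thm:signs}
Fix $K>0$ and an integer $P\ge1$. Prescribe for each of the $P-1$ changes of rate whether it is
an increase or a decrease, and let $P_-$ be the number of decreases. Over all sessions $S$ with
$P$ runs whose changes have these directions,
\[
 \sup_S\,\bigl(C_{r^{\thr}}(S)-C_{r^\star}(S)\bigr)=(P+P_-)K.
\]
\end{thm}

\begin{proof}
\emph{Upper bound.} Set aside the incomplete cycle, if there is one, and the complete cycles
whose rates are not nondecreasing. There are at most $P_-$ of the latter, so by
Proposition~\ref{prop:classical}(1) the excess on the cycles set aside is at most $P_-K$. Let
$U$ be the union of the remaining cycles.

A cycle set aside either ends at call $T$ or is not contained in any run. It therefore meets
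each run in an initial or a final segment, possibly empty. Hence $U$ meets the $i$-th run, of
rate $\alpha_i$, in an interval $J_i$. Lemmas~\ref{lem:rise} and~\ref{lem:interval} give
\[
 C_{r^{\thr}}(U)\le\sum_{i=1}^{P}|J_i|f^*_{\alpha_i}\le C_{r^\star}(U)+PK.
\]

\emph{Lower bound.} We adapt the sessions of Section~\ref{sec:sharp}, keeping $K=1$ and
$\alpha_i=2/L_i^2$. Start from $L_1=M^{2P}$, and put $L_{i+1}=M^2L_i$ at a decrease and
$L_{i+1}=L_i/M^2$ at an increase. Every $L_i$ is then a multiple of $M^2$. Give each run a body,
a head if it follows a decrease, and a tail if it precedes a decrease. Each body still opens
the session or directly follows a reset of the rule, and the heads are bounded as before. So
\eqref{eq:length} holds, and the rule completes $P+P_-$ cycles, paying at least $2(P+P_-)$.

Let $r$ reset only at the last call of each tail. It keeps the increments of run $j$ during a
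later run $i$ only if all changes between the two are increases. In that case
$L_i\le L_j/M^2$, and the rent on those increments during run $i$ is
$n_in_j\alpha_j\le8L_i/L_j\le8/M^2$. There are fewer than $P^2/2$ pairs $j<i$, so
\[
 C_r(S)\le P_-+P\Bigl(1+\frac3M\Bigr)^2+\frac{4P^2}{M^2}.
\]
The right side tends to $P+P_-$ as $M\to\infty$, which proves the lower bound.
\end{proof}

In the worst case, then, the threshold rule loses $K$ for the first run, $K$ for each increase
and $2K$ for each decrease. For nondecreasing growth with $P$ runs, the sharp bound is $PK$.

\begin{thebibliography}{9}

\bibitem{bmy}
G.~R. Bitran, T.~L. Magnanti, and H.~H. Yanasse.
Approximation methods for the uncapacitated dynamic lot size problem.
\emph{Management Science} 30, 9 (1984), 1121--1140.

\bibitem{dgs}
D.~R. Dooly, S.~A. Goldman, and S.~D. Scott.
On-line analysis of the TCP acknowledgment delay problem.
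\emph{Journal of the ACM} 48, 2 (2001), 243--273.

\bibitem{hks}
T.~Harada, Y.~Kawase, and H.~Sumita.
Simultaneous competitive and regret guarantees for TCP acknowledgment.
arXiv:2610.13571, 2026.

\bibitem{harris}
F.~W. Harris.
How many parts to make at once.
\emph{Factory, The Magazine of Management} 10, 2 (1913), 135--136, 152.

\bibitem{schiavo}
V.~Schiavo.
A sharp additive bound for the threshold rule in repeated rent-or-buy.
arXiv:2611.06955, 2026.

\end{thebibliography}

\end{document}
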